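# WHEN ARE AVERAGE CASE OPTIMAL ALGORITHMS POLYNOMIAL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the optimal average error algorithm can be polynomial for every linear information operator without always being affine. We consider one-to-one linear problems in a separable Hilbert space. The measure has a finite second moment, and its projections of dimension one and two give no mass to zero sets of nonzero polynomials. In dimension at least three the answer is no. Polynomial optimal algorithms for all information of cardinality at most two force the measure to be elliptically contoured, so that the affine spline algorithm is optimal. In infinite dimension, cardinality one suffices. In dimension two the answer is yes. We construct a density on the disc for which the optimal algorithm using one functional is exactly quadratic in every direction but one, where it is affine.

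## 1. Introduction

Wasilkowski and Woźniakowski [11] minimize the average error over three classes of algorithms: linear, affine and arbitrary. Their affine spline algorithm is optimal in the third class whenever the measure is invariant under a reflection determined by the information. Invariance under all these reflections characterizes the elliptically contoured, or orthogonally invariant, measures [12].

The next class after the affine algorithms is that of polynomial algorithms. The best one of a given degree is determined by finitely many moments and is easy to evaluate. Does this class supply new measures whose optimal algorithms have a closed form for all information?

Assume that the solution operator is one-to-one and that the measure has a finite second moment and is regular in the sense of Section 2. Regularity holds, for instance, if all two-dimensional projections have densities. No bound on the degrees is assumed. We prove the following.

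1. In dimension at least three, if the optimal algorithm is polynomial for all information of cardinality at most two, then the measure is elliptically contoured. Hence all optimal algorithms are affine.

2. Cardinality one suffices if the dimension is infinite, or if some functional is not essentially bounded.

3. The first statement fails in the plane. There is a density on the disc, not elliptically contoured, all of whose optimal algorithms have degree at most two. We find these algorithms and their errors explicitly.

The closest earlier result is the theorem of Hardin [6] and Eaton [3] that *affine* regression on every functional characterizes elliptically contoured laws. For higher degrees, Alghamdi and Calmon [2] show that the conditional mean of a scalar signal in independent Gaussian noise is never a polynomial of degree above one. Their proof uses the Gaussian noise, which has no counterpart here. Polynomial regression on *fixed* coordinates occurs in many classical families [10]. A related geometric problem, in which volumes of sections are polynomial, is surveyed in [1]. We know of no earlier treatment of degree above one for all linear information.

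Section 2 states the problem, and Section 3 contains four lemmas on regression. Section 4 proves results 1 and 2. Its main case is a bounded measure in three dimensions. Section 5 constructs the planar example.

## 2. Formulation of the Problem

Let $F_1,F_2$ be real separable Hilbert spaces with $2\le m=\dim F_1\le\infty$. Let $S:F_1\to F_2$ be continuous, linear and one-to-one. Let $\mu$ be a Borel probability measure on $F_1$ with $\int\|f\|^2\mu(df)<\infty$, mean element $m_\mu$ and correlation operator $S_c$. We write $E$ for expectation.

An *information operator of cardinality* $n$ is
$$N(f)=[(f,g_1),\dots,(f,g_n)]$$
with linearly independent $g_i$. An algorithm is a measurable map $\varphi:\mathbb R^n\to F_2$. Its average error is given by
$$e^{avg}(\varphi,N)^2=E\|Sf-\varphi(N(f))\|^2 .$$
The least error is the radius $r^{avg}(N)$. It is attained, uniquely up to null sets, by
$$\varphi^*(N(f))=S\,E[f\mid N(f)].\tag{2.1}$$

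An algorithm is *polynomial* if $\varphi(y)=\sum_\alpha y^\alpha w_\alpha$, a finite sum with $w_\alpha\in F_2$.

We assume throughout that $\mu$ is *regular*:
$$\mu\{f:q(N(f))=0\}=0\tag{2.2}$$
for every $N$ of cardinality one or two and every nonzero polynomial $q$. In particular, $S_c$ is one-to-one.

If (2.1) is polynomial for such an $N$, then so is $E[f\mid N(f)]$. Indeed, by (2.2) the coefficients are linear combinations of values taken on any given set of full measure. They therefore lie in $S(F_1)$.

Normalize the $g_i$ so that $(S_cg_i,g_j)=\delta_{ij}$, and put
$$\sigma=m_\mu+\sum_{i=1}^n(f-m_\mu,g_i)S_cg_i,\qquad Df=2\sigma-f.\tag{2.3}$$
The *affine spline algorithm* $\varphi^{as}(N(f))=S\sigma$ is the best affine algorithm. It is optimal among all algorithms if $D$ preserves $\mu$ [11, Theorems 4.2 and 4.3].

We call $\mu$ *elliptically contoured* if the law of $(f-m_\mu,g)$ depends only on $(S_cg,g)$.

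## 3. Polynomial Regression

Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$, with a regular law and a finite second moment. For a linear surjection $L:\mathbb R^d\to\mathbb R^n$, $n=1,2$, write
$$E[X\mid LX]=b_L(LX).$$
We say that $X$ has *property* $P_n$ if every such $b_L$ can be chosen polynomial. By regularity this polynomial is unique and satisfies $Lb_L(p)=p$. For $L=\langle u,\cdot\rangle$ we write $b_u$.

**Lemma 3.1:** Let $\xi\in L^2$, and let $Y_j\to Y$ in probability in $\mathbb R^n$. Suppose that no nonzero polynomial vanishes almost surely at $Y$. If $E[\xi\mid Y_j]=q_j(Y_j)$ with $\deg q_j\le k$, then $q_j$ converges coefficientwise to a polynomial $q$, and $E[\xi\mid Y]=q(Y)$.

**Proof:** We have $\|q_j(Y_j)\|_2\le\|\xi\|_2$. If the coefficients were unbounded, normalizing them and passing to a subsequence would give a nonzero polynomial vanishing at $Y$. So they are bounded.

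For a subsequential limit $q$, uniform integrability gives $q_j(Y_j)\to q(Y)$ in $L^1$. Pass to the limit in $E[(\xi-q_j(Y_j))\gamma(Y_j)]=0$, where $\gamma$ is bounded and continuous. This yields $E[\xi\mid Y]=q(Y)$, which determines $q$. ∎

**Lemma 3.2** ([3], [6]): If every $b_u$ is affine, then $X$ is elliptically contoured.

**Proof:** Normalize $X$ to have mean zero and identity covariance. Then $E[\langle v,X\rangle\mid\langle u,X\rangle]=0$ for $v\perp u$. Hence the derivatives of the characteristic function tangent to spheres vanish. ∎

**Lemma 3.3:** If $X$ has property $P_1$ and some $b_u$ is not affine, then $X$ is bounded.

**Proof:** By Lemma 3.1 the sets $\{u\ne0:\deg b_u\le k\}$ are relatively closed, and the coefficients are continuous on each of them. Baire's theorem therefore gives a nonempty open set $U$ on which the degree is a constant $k\ge2$.

Fix $u\in U\cup(-U)$. Choose $v$ having positive inner product with the leading coefficient of $b_u$. There are $c,\delta,R>0$ such that
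$$\langle v,b_{u+tv}(p)\rangle\ge cp^2\qquad(0\le t\le\delta,\ p\ge R).$$
Enlarge $R$ so that $t_*=1/(cR)<\delta$. Put
$$z(t)=(R^{-1}-ct)^{-1},\qquad Y_t=\langle u+tv,X\rangle,$$
so that $z'=cz^2$. Let $\gamma$ be smooth, bounded and nondecreasing, with bounded derivative, and positive exactly on $(0,\infty)$. For $0\le t<t_*$,
$$\frac d{dt}E\gamma(Y_t-z)=E\big[\gamma'(Y_t-z)\big(\langle v,b_{u+tv}(Y_t)\rangle-cz^2\big)\big]\ge0 .$$
As $t\uparrow t_*$ we have $z\to\infty$, so $E\gamma(Y_t-z)\to0$. Hence $Y_0\le R$ almost surely. Thus $\langle u,X\rangle$ is bounded on both sides for every $u\in U$, and $U$ spans $\mathbb R^d$. ∎

**Lemma 3.4:** Let $X$ be bounded and have property $P_n$. Then the degrees of the $b_L$ are bounded, and any bound valid on a nonempty open set of $L$ is valid for all $L$. The coefficients of $b_L$ are rational functions of $L$, with a common denominator that vanishes at no real surjection.

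**Proof:** By Lemma 3.1 and Baire's theorem, some bound $k$ holds on an open set. Let $\tilde b_L$ be the least squares polynomial of degree at most $k$. The Gram matrix of the monomials in $LX$ is positive definite by regularity, and its entries are polynomials in $L$. So $\tilde b_L$ has the stated form.

For every multi-index $\alpha$, the rational identity
$$E[(X-\tilde b_L(LX))(LX)^\alpha]=0$$
holds on an open set, hence for all $L$. Polynomials are dense in $L^2$ of a compactly supported measure, so $\tilde b_L=b_L$. ∎

## 4. Polynomial Algorithms in Dimension at Least Three

Subsection (i) treats cardinality one. Subsections (ii) and (iii) study a bounded measure in $\mathbb R^3$, and subsection (iv) draws the conclusion.

### (i) Information of Cardinality One

**Theorem 4.1:** Let $\mu$ be regular and $S$ one-to-one. Suppose that the optimal algorithm is polynomial for every $N$ of cardinality one. If $m=\infty$, or if some functional $(f,g)$ is not essentially bounded, then $\mu$ is elliptically contoured.

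**Proof:** Every finite-dimensional projection of $\mu$ has property $P_1$. Suppose that one functional is unbounded. By Lemmas 3.2 and 3.3, every projection that includes it is elliptically contoured. Hence so is $\mu$.

It remains to exclude the case where $m=\infty$ and all functionals are bounded. Let $k(g)$ be the degree of $E[f\mid(f,g)]$. By Lemma 3.1 and Baire's theorem, $k(g)\le k$ on an open subset of $F_1$. Lemma 3.4, applied to finite-dimensional projections, extends this bound to all $g\ne0$.

We use Grothendieck's observation that a space of random variables on which $\|\cdot\|_\infty\le C\|\cdot\|_2$ has dimension at most $C^2$. (An orthonormal system in it satisfies $\sum Z_i^2\le C^2$ almost surely.) It gives functionals $Z_j=(f,h_j)$ with $\|Z_j\|_\infty=1$ and $\|Z_j\|_2\to0$.

Take a functional $Y$ with $\|Y\|_\infty=1$, and put $Y_j=Y+3Z_j$. By Lemma 3.1, the polynomials $q_j(p)=E[Y\mid Y_j=p]$ converge to $q(p)=p$. But $|q_j|\le1$ on the support of $Y_j$, which contains a point of modulus between 2 and 4. This is a contradiction. ∎

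### (ii) Contact Surfaces

Here and in subsection (iii), $X$ is a bounded regular random vector in $\mathbb R^3$ with properties $P_1$ and $P_2$.

For a direction $e$, choose $L$ with kernel $\mathbb Re$ and put
$$M(e,y)=b_L(Ly).$$
This is the barycenter of the line $y+\mathbb Re$. It lies on that line, and
$$M(e,y+se)=M(e,y).\tag{4.1}$$

By Lemma 3.4 there is a nonzero real homogeneous polynomial $\Delta$ such that $\Delta(e)M(e,y)$ is a polynomial. So $M$ extends to complex $y$ and to complex $e$ with $\Delta(e)\ne0$. We call these directions *admissible*. The form $\langle\cdot,\cdot\rangle$ is extended bilinearly.

A connected piece $\Sigma$ of smooth complex surface in $\mathbb C^3$ is a *contact surface* if
$$M(e,y)=y\quad\text{for all } y\in\Sigma \text{ and all admissible } e\in T_y\Sigma .$$
Its second fundamental form II is the Hessian of a defining function, restricted to the tangent plane. We call $\Sigma$ *nondegenerate* if II is nondegenerate.

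**Lemma 4.1:** A nondegenerate contact surface lies in a projectively smooth quadric.

**Proof:** Fix $e$. Since II is nondegenerate, the set $\Gamma_e=\{y\in\Sigma:e\in T_y\Sigma\}$ is a smooth curve, and its tangent is the II-orthogonal complement of $e$. At a point where $e$ is asymptotic, that is, where $\mathrm{II}(e,e)=0$, this tangent is $e$ itself.

If $e$ is admissible, then $M(e,\cdot)$ is the identity on $\Gamma_e$. By (4.1) its derivative along $e$ is zero. Hence no asymptotic direction is admissible.

Locally, each of the two asymptotic direction fields thus maps $\Sigma$ into the projective curve $\Delta=0$. So through a generic point passes a curve on which the field has a constant value $e$. This curve lies in $\Gamma_e$ and is everywhere tangent to $e$, so it is straight.

An open part of $\Sigma$ therefore carries two transversal families of segments. Three lines of the first family lie on a quadric, since this imposes nine linear conditions. Nearby lines of the second family meet that quadric in three points, so they lie in it. Hence $\Sigma$ lies in the quadric. The quadric is smooth, because singular quadrics have degenerate II. ∎

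**Lemma 4.2:** The convex hull $K$ of the support of $X$ is an ellipsoid. The complexification of its boundary is a contact surface.

**Proof:** Each $b_L$ maps the support of $LX$ into $K$, since it is continuous and does so almost everywhere.

Let $h$ be the support function of $K$. The point $y(u)=b_u(h(u))$ lies in $K$ and satisfies $\langle u,y(u)\rangle=h(u)$. It is a continuous selection of subgradients of $h$. Therefore $h$ is differentiable off the origin, and
$$\nabla h(u)=b_u(h(u)).$$
By Lemma 3.4 this differential system is analytic, so $h$ is real analytic off the origin.

The body $K$ has interior, and $\nabla h$ maps the unit sphere onto $\partial K$. This map must have rank two somewhere. There it parametrizes an analytic piece $\Sigma$ of $\partial K$ with nonzero curvature.

Let $e\perp u$ be real and admissible. The line $y(u)+\mathbb Re$ meets $K$ only at $y(u)$. This point is extreme, so it belongs to the support of $X$. Thus $M(e,y(u))\in K$, which gives $M(e,y(u))=y(u)$.

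By analytic continuation, the complexification of $\Sigma$ is a contact surface. Lemma 4.1 places it in a smooth quadric, which is real because it contains $\Sigma$. Since $\nabla h$ is analytic, all of $\partial K$ lies in this quadric. It is a compact component of the quadric, hence an ellipsoid. The contact identity extends to the whole complex quadric. ∎

Our hypotheses are invariant under invertible affine maps. From now on, $K$ is the unit ball.

### (iii) Rotating a Line about Its Barycenter

Let $\omega=(e_1,e_2,e_3)$ range over $SO(3,\mathbb C)$. This variety is irreducible, and every nonempty open set of real frames is Zariski dense in it. Call $\omega$ admissible if $e_3$ is admissible.

A pair $(\omega,x)$ with $x\in\mathbb C^2$ represents the line $x_1e_1+x_2e_2+\mathbb Ce_3$. Write its barycenter as
$$Y(\omega,x)=x_1e_1+x_2e_2+\psi(\omega,x)e_3 .$$
For real admissible frames and $X_i=\langle e_i,X\rangle$, this means
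$$\psi(\omega,X_1,X_2)=E[X_3\mid X_1,X_2].$$

Let $\mathbb K$ be the field of rational functions of $\omega$. Put $\mathcal P=\mathbb K[x_1,x_2]$, and
$$t=x_1^2+x_2^2,\qquad\lambda=x_1+ix_2,\qquad\Theta=x_1\partial_2-x_2\partial_1 .$$
Then $\psi\in\mathcal P$. By Lemma 4.2, $\psi$ is divisible by $1-t$. We shall prove that $\psi=0$.

For $j=1,2$, let $A_j$ be the invariant vector field on frames with $A_je_j=e_3$ and $A_je_3=-e_j$, the remaining vector being fixed. Then $A_3=[A_1,A_2]$ satisfies $A_3e_1=e_2$, $A_3e_2=-e_1$ and $A_3e_3=0$. Define
$$R_1=A_1+\psi\partial_1,\qquad R_2=A_2+\psi\partial_2,\qquad R_3=A_3-\Theta .$$
The first two fields tilt the line about its barycenter. The third leaves the line unchanged, so $R_3\psi=0$.

With $w_j=x_j+R_j\psi$, direct calculation gives
$$W:=[R_1,R_2]-R_3=w_1\partial_2-w_2\partial_1,\qquad[R_3,R_1]=R_2,\qquad[R_3,R_2]=-R_1,\tag{4.2}$$
$$R_1Y=w_1e_3,\qquad R_2Y=w_2e_3,\qquad R_3Y=0.\tag{4.3}$$

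The functions $R_j\psi$ are divisible by $1-t$. Hence $W=\Theta$ on the complex circle $t=1$. Uniqueness for a linear differential equation along that circle gives the following fact.

**(4.4)** *Fix an admissible frame. If a polynomial $q(x)$ divides $Wq$, then on the circle $t=1$ it either has no zeros or vanishes identically.*

The divisibility holds whenever $q$ is irreducible and $W$ is tangent to an open piece of the curve $q=0$.

An *invariant hypersurface* is a connected piece $C$ of smooth complex hypersurface in $(\omega,x)$-space, lying over admissible frames, to which $R_1,R_2,R_3$ are tangent. Its fibers $C_\omega$ are smooth curves, and $W$ is tangent to them. We describe $C$ by its barycenters, following the classical treatment of tangent line complexes (compare [4, Chapter 4]).

The differential of $Y$ maps a nonzero tangent vector of $C_\omega$ to a vector not parallel to $e_3$. By (4.3) there are, locally, two possibilities.

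- If $W\ne0$ on $C$, then $Y|_C$ has rank two, and $\Sigma=Y(C)$ is a surface with $e_3\in T_Y\Sigma$. The injective map $(Y,\omega)$ sends $C$ onto an open part of the four-dimensional manifold $\{(y,\omega):y\in\Sigma,\ e_3\in T_y\Sigma\}$. By analytic continuation, $\Sigma$ is a contact surface.
- If $W\equiv0$ on $C$, then $\Gamma=Y(C)$ is a curve, and $(Y,\omega)$ sends $C$ onto an open part of $\Gamma\times SO(3,\mathbb C)$.

**Lemma 4.3:** Let $C$ be an invariant hypersurface satisfying one of the following conditions.

- $W\ne0$ on $C$, and $Y(C)$ is nondegenerate.
- $C$ is an open piece of the zero set of a prime $P\in\mathcal P$ that divides $R_1P$, $R_2P$ and $R_3P$.

Then $t$ is locally constant on each fiber $C_\omega$.

**Proof:** By analyticity we may shrink $C$. There are three cases.

*Case 1: $W\ne0$ and $\Sigma$ is nondegenerate.* By Lemma 4.1, $\Sigma$ lies in a smooth quadric $q=0$. Let $c(\omega,x)$ be the discriminant of $s\mapsto q(x_1e_1+x_2e_2+se_3)$. For generic $\omega$, the equation $c(\omega,\cdot)=0$ defines an irreducible conic containing $C_\omega$.

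On the circle $t=1$ write
$$c=\sum_{|j|\le2}c_j(\omega)\lambda^j .$$
By (4.4), for an open set of frames this Laurent polynomial has at most one nonzero term. So at most one $c_j$ is not identically zero.

Changing the signs of $e_2$, $e_3$ and $x_2$ preserves $c$ and inverts $\lambda$ on the circle. Thus $c_j\equiv0$ if and only if $c_{-j}\equiv0$, and only $c_0$ can remain. Since $c$ is quadratic in $x$, we get $c=c_0(\omega)+c_*(\omega)(t-1)$. This proves the claim.

*Case 2: $W\ne0$ and II is everywhere degenerate.* The surface $\Sigma$ is not planar, because its tangent lines have an open set of directions. It is therefore developable: near a generic point it is ruled by segments along which the tangent plane is constant.

At a generic point of $C$, the direction $e_3$ differs from that of the ruling through $Y$. Then $C_\omega$ contains the projection of a piece of this ruling. By (4.4), the straight line containing this projection misses the circle $t=1$. The only such lines are $x_1\pm ix_2=0$. Hence $t=0$ on $C$.

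*Case 3: $W\equiv0$ on $C$.* We show that this is impossible. Here $C$ comes from a prime $P$. By analytic continuation, $P$ vanishes on all lines that meet $\Gamma$.

The line through $y$ with direction $e_3$ has $t=1$ exactly when $Q_y(e_3)=0$, where
$$Q_y(e)=(\langle y,y\rangle-1)\langle e,e\rangle-\langle y,e\rangle^2 .$$
Suppose that $Q_{y'}=\kappa Q_y$. The form $\langle e,e\rangle$ has rank three, so
$$y'y'^T=\kappa yy^T,\qquad\langle y',y'\rangle-1=\kappa(\langle y,y\rangle-1).$$
Taking traces gives $\kappa=1$ and $y'=\pm y$.

The points of $\Gamma$ thus give infinitely many distinct conics. Consequently, for a Zariski dense set of frames, $P(\omega,\cdot)$ has a zero on the circle. Since $P$ divides $WP$, (4.4) shows that $1-t$ divides $P$. Then $C$ lies in $t=1$, where $W\ne0$. This is a contradiction. ∎

**Lemma 4.4:** The law of $X$ is rotation invariant.

**Proof:** If $\psi=0$, the argument of Lemma 3.2 applies. Suppose that $\psi\ne0$. Its degree $k$ in $x$ is then at least two.

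Let $\mathcal W$ consist of $W$ and all its iterated brackets with $R_1,R_2,R_3$. These fields are combinations of $\partial_1,\partial_2$ with coefficients in $\mathcal P$. Let $I\subset\mathcal P$ be the ideal generated by the determinants $\det(V,V')$ with $V,V'\in\mathcal W$.

*Step 1: $I\ne0$.* Suppose that $I=0$. Near an admissible point with $t=1$, each $[R_j,W]$ is then a multiple of $W$. By (4.2) and Frobenius' theorem, a neighborhood of the point is foliated by invariant hypersurfaces.

The leaf $t=1$ has a piece of the sphere as its contact surface, so nearby leaves have nondegenerate contact surfaces. Lemma 4.3 gives $Wt=0$. Hence also $[R_j,W]t=0$.

Since $R_jt=2\psi x_j$ for $j=1,2$, we obtain $W(\psi x_1)=W(\psi x_2)=0$. Therefore
$$\psi\,(x_2Wx_1-x_1Wx_2)=0 .$$
The second factor equals $-1$ on the circle. So $\psi=0$, a contradiction.

*Step 2: the common factors of $I$.* Each $R_j$ is a derivation of $\mathcal P$, and
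$$R_j\det(V,V')=\det([R_j,V],V')+\det(V,[R_j,V'])+d_j\det(V,V'),$$
where $d_1=\partial_1\psi$, $d_2=\partial_2\psi$ and $d_3=0$. Thus $R_jI\subset I$.

Let $H$ be the greatest common divisor of $I$. Suppose that a prime $P$ divides $H$ with multiplicity $r\ge1$. Choose $P^rB\in I$ with $P\nmid B$. As $P^r$ divides $R_j(P^rB)$, we see that $P$ divides $R_jP$.

By Lemma 4.3, $\Theta P$ vanishes on $P=0$, so $P$ divides $\Theta P$. Comparing degrees shows that $P$ is an eigenvector of $\Theta$. It is therefore a power of $x_1\pm ix_2$ times a polynomial in $t$. Consequently, $H$ divides some nonzero $H_0\in\mathbb K[t]$.

*Step 3: the density.* Let $\rho_\omega$ be the law of $(X_1,X_2)$. On real admissible frames put $\nu=\rho_\omega(dx)\,d\omega$, where $d\omega$ is Haar measure. For every test function $\gamma$ and $j=1,2,3$,
$$\int R_j\gamma\,d\nu=\int A_j\big(E\gamma(\omega,X_1,X_2)\big)\,d\omega=0 .$$
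Hence $\int V\gamma\,d\nu=0$ for all $V\in\mathcal W$.

Let $\Omega$ be the real open set on which some $\det(V,V')$ is nonzero. By Step 1 and regularity, $\nu$ is concentrated on $\Omega$. There our fields span the tangent space, so every first derivative of $\nu$ is a smooth multiple of $\nu$. It follows that $\nu$ has a smooth density $\varrho$ on $\Omega$, and
$$V\varrho=-\varrho\operatorname{div}V\quad(V\in\mathcal W),\qquad A_j\varrho=-\partial_j(\psi\varrho)\quad(j=1,2).\tag{4.5}$$

On the nonempty open set where $\varrho>0$, Cramer's rule shows that $\eta_j=\partial_j\log\varrho$ is a rational function. It also shows that $\det(V,V')\eta_j\in\mathcal P$ for all $V,V'\in\mathcal W$. Hence
$$H_0\eta_j\in\mathcal P.\tag{4.6}$$
By (4.5),
$$\alpha_j:=\psi\eta_j+\partial_j\psi=-A_j\log\varrho.\tag{4.7}$$
Identities between rational functions derived on this open set hold identically.

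*Step 4: growth.* The degree of a rational function of $x$ is the degree of its numerator minus that of its denominator. The fields $A_j$ do not increase it.

Let $d=\max_j\deg\eta_j$, and suppose that $d\ge0$. Then some $\alpha_j$ has degree $k+d>0$. By Euler's identity, some $\partial_l\alpha_j$ has degree $k+d-1>d$. This contradicts $\partial_l\alpha_j=-A_j\eta_l$. Thus $d\le-1$, and
$$\chi:=x_1\eta_2-x_2\eta_1=\Theta\log\varrho$$
has degree at most zero.

*Step 5: the highest harmonic.* We apply a raising operator to the top Fourier mode, a device familiar from [5].

By (4.6), all the functions above lie in $\mathbb K(t)[\lambda,\lambda^{-1}]$. Call the largest occurring power of $\lambda$ the *order*. In a function that is real at real points, $\lambda^j$ occurs if and only if $\lambda^{-j}$ does. In particular, $\psi$ has order $l\ge0$.

Put
$$\bar\partial=\partial_1+i\partial_2,\quad A=A_1+iA_2,\quad\eta=\eta_1+i\eta_2,\quad\alpha=\psi\eta+\bar\partial\psi .$$
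We have $\bar\partial(c(t)\lambda^j)=2c'(t)\lambda^{j+1}$ and $\Theta\lambda^j=ij\lambda^j$. Commuting derivatives of $\log\varrho$ and using (4.7), we get
$$\bar\partial\chi=(\Theta-i)\eta,\qquad\Theta\alpha=-A\chi.\tag{4.8}$$

Suppose that $\chi$ has order $J\ge1$, with leading term $\chi_J(t)\lambda^J$. Since $H_0\chi\in\mathcal P$ and $\deg\chi\le0$, the function $\chi_J$ has negative degree in $t$. So $\chi_J'\ne0$.

The first equation of (4.8) now shows that $\eta$ has order $J+1$. Since $\bar\partial\psi$ has order at most $l+1$, both $\alpha$ and $\Theta\alpha$ have order $l+J+1$. But $A\chi$ has order at most $J$, contradicting the second equation. As $\chi$ is real, it depends only on $\omega$ and $t$.

*Step 6: conclusion.* The elements of $H^{-1}I$ have no common factor. For almost every real frame they therefore have only finitely many common zeros. For such a frame, all but finitely many circles $t=\text{const}$ lie in $\Omega\cap\{H_0\ne0\}$.

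On each of these circles $\Theta\varrho=\chi\varrho$, with $\chi$ a real constant. Periodicity makes $\varrho$ constant there. The exceptional circles carry no mass, by regularity. Thus $\rho_\omega$ is rotation invariant for almost every $\omega$. By continuity, the characteristic function of $X$ is radial on every plane, and hence on $\mathbb R^3$. ∎

### (iv) The Characterization

**Theorem 4.2:** Let $3\le m\le\infty$, let $\mu$ be regular, and let $S$ be one-to-one. The following are equivalent.

(a) The optimal algorithm is polynomial for every $N$ of cardinality at most two.

(b) The measure $\mu$ is elliptically contoured.

(c) For every $N$, the reflection $D$ of (2.3) preserves $\mu$.

(d) For every $N$, the affine spline algorithm is optimal among all algorithms.

**Proof:** Assume (a). Every three-dimensional projection of $\mu$ has properties $P_1$ and $P_2$. If it is unbounded, it is elliptically contoured by Lemmas 3.2 and 3.3. If it is bounded, the same follows from Lemmas 4.2 and 4.4. Any two functionals belong to one such projection, so (b) holds.

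The mapping $D$ fixes $m_\mu$. The adjoint of its linear part is $g\mapsto2\sum_i(S_cg_i,g)g_i-g$, which preserves $(S_cg,g)$. Comparing characteristic functionals shows that (b) implies (c).

The implication from (c) to (d) is [11, Theorem 4.3]. Finally, (d) plainly implies (a). ∎

**Remark 4.1:** Regularity cannot be omitted. For a finitely supported measure, interpolation makes every optimal algorithm polynomial.

**Remark 4.2:** "Polynomial" cannot be replaced by "rational". Let $\mu$ have density proportional to $1+(f,g)^2$, $g\ne0$, with respect to a nondegenerate centered Gaussian measure. By Bayes' formula, (2.1) is rational for every $N$. Yet some functionals are Gaussian under $\mu$ and $(f,g)$ is not, so $\mu$ is not elliptically contoured.

## 5. Quadratic Optimal Algorithms in the Plane

Let $F_1=\mathbb R^2$. For cardinality two the optimal algorithm is linear, so only cardinality one needs attention. Write
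$$u=(\cos\theta,\sin\theta),\qquad u^\perp=(-\sin\theta,\cos\theta),\qquad N_u(f)=\langle u,f\rangle .$$

We shall prescribe the laws of all the functionals $N_u$. Let $Z$ have density
$$\frac{3\sqrt3}{2\pi(2\cosh2s-1)},\qquad s\in\mathbb R .$$
For $\ell=\tanh\beta$, let $\rho_\ell$ be the law of
$$\tanh\big(\tfrac32(Z+\beta)\big).\tag{5.1}$$
These are Lamperti's generalized arcsine laws of index $2/3$, moved to $[-1,1]$; see [9]. They are Möbius images of one another, which will make the regression quadratic. The task is to find a positive planar measure that has them as projections.

**Theorem 5.1:** Let $a\in\mathbb R^2$ with $0<|a|\le1/15$. There is a probability measure $\mu$, with a positive density on the open unit disc and no mass elsewhere, such that $N_u(f)$ has law $\rho_{\langle a,u\rangle}$ for every $u$. The optimal algorithm using $N_u$ is
$$\varphi^*(p)=p\,Su+\frac{3\langle a,u^\perp\rangle}{2(1-\langle a,u\rangle^2)}\,(1-p^2)\,Su^\perp,\tag{5.2}$$
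and
$$r^{avg}(N_u)^2=\Big(1-\frac{2\langle a,u^\perp\rangle^2}{3(1-|a|^2)}\Big)\,e^{avg}(\varphi^{as},N_u)^2.\tag{5.3}$$

**Proof:** *Step 1: the Cauchy transform.* Put
$$G_\ell(z)=\frac32\,\frac d{dz}\log\Big[\frac{1+\ell}2(z-1)^{2/3}+\frac{1-\ell}2(z+1)^{2/3}\Big].$$
The arguments of the two summands differ by at most $2\pi/3$. Hence $G_\ell$ is holomorphic off $[-1,1]$. It behaves like $1/z$ at infinity and is $O(|z\mp1|^{-1/3})$ near $\pm1$.

For $p=\tanh y$, put $s=\frac23y-\beta$ and $v=2\cosh2s-1\ge1$. At $p+i0$ the bracket is a constant multiple of $(\cosh y)^{-2/3}\cosh(s-i\pi/3)$. Therefore
$$G_\ell(p+i0)=\cosh^2y\,\Big(\frac{2\sinh2s-i\sqrt3}{v}-\tanh y\Big).\tag{5.4}$$
The imaginary part is $-\pi$ times the density of (5.1). By Cauchy's formula,
$$G_\ell(z)=\int\frac{\rho_\ell(dp)}{z-p}.$$

*Step 2: monotonicity.* The addition formulas turn the real part of (5.4) into
$$\tfrac12\sinh(s+3\beta)+\frac{\sinh2s-\sinh3\beta\,\cosh s}{v}.$$
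Its derivative in $s$ is
$$\tfrac12\cosh(s+3\beta)+\frac{3-v}{v^2}+\sinh3\beta\,\frac{(v+6)\sinh s}{v^2}.$$
The middle term is at least $-1/12$. Also $|\sinh s|=\frac12\sqrt{v-1}\le v/4$, so the last fraction has modulus at most $7/4$.

If $|\ell|\le1/15$, then $|\sinh3\beta|<0.21$. The derivative then exceeds $\frac12-\frac1{12}-\frac74(0.21)>0$. Thus
$$\partial_p\operatorname{Re}G_\ell(p+i0)>0\qquad(|p|<1,\ |\ell|\le1/15).\tag{5.5}$$

*Step 3: moments.* We verify the moment conditions for the range of the Radon transform [7]. For small $r$, Step 1 gives
$$\sum_{j\ge1}\frac{r^j}j\int p^j\,d\rho_\ell=-\frac32\log\Big[\frac{1+\ell}2(1-r)^{2/3}+\frac{1-\ell}2(1+r)^{2/3}\Big].\tag{5.6}$$
Take $\xi=ru$ and $\ell=\langle a,u\rangle$. The bracket is a power series in $r^2=|\xi|^2$ and $r\ell=\langle a,\xi\rangle$, with constant term one. Hence
$$M_j(\xi)=r^j\int p^j\,d\rho_\ell$$
is a homogeneous polynomial of degree $j$, and $|M_j(\xi)|\le|\xi|^j$.

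By Banach's theorem, a symmetric multilinear form on a Euclidean space has the same norm as its diagonal polynomial. So $|M_j(\xi+z\zeta)|\le(|\xi|+|z||\zeta|)^j$ for real $\xi,\zeta$ and complex $z$. Therefore
$$\Phi(\xi)=\int e^{irp}\rho_\ell(dp)=\sum_{j\ge0}\frac{i^jM_j(\xi)}{j!}$$
is entire. It is bounded by one on $\mathbb R^2$, and the Phragmén–Lindelöf theorem in $z$ gives $|\Phi(\xi+i\zeta)|\le e^{|\zeta|}$.

By the Paley–Wiener–Schwartz theorem [8, Theorem 7.3.1], this bound makes $\Phi$ the Fourier transform of a distribution $T$ supported in the closed unit disc. The distribution is real, because $\Phi(-\xi)=\overline{\Phi(\xi)}$.

*Step 4: positivity.* Invert $e^{-\varepsilon|\xi|}\Phi(\xi)$ in polar coordinates. The result tends to $T$ as $\varepsilon\downarrow0$, and it equals $\operatorname{div}V_\varepsilon$, where
$$V_\varepsilon(x)=\frac1{4\pi^2}\int_0^{2\pi}u\,\operatorname{Re}G_{\langle a,u\rangle}(\langle u,x\rangle+i\varepsilon)\,d\theta .$$

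For bounded $x$ and $\varepsilon$, the integrand is bounded by a constant times $|1-\langle u,x\rangle^2|^{-1/3}$. These majorants are bounded in $L^{5/4}(d\theta)$. To see this for $|x|\ge1/2$, factor $1-\langle u,x\rangle^2$ into two factors linear in $e^{2i\theta}$ and use the Cauchy–Schwarz inequality.

By Vitali's theorem, $V_\varepsilon$ converges locally uniformly to a continuous field $V$. Hence $T=\operatorname{div}V$. In the open disc, $T$ is the smooth function
$$w(x)=\frac1{4\pi^2}\int_0^{2\pi}\operatorname{Re}G'_{\langle a,u\rangle}(\langle u,x\rangle+i0)\,d\theta,$$
which is positive by (5.5).

It remains to exclude a contribution on the unit circle. Let $0\le\kappa_\delta\le1$ be a smooth radial cutoff, equal to one near the circle and supported within distance $\delta$ of it, with radial variation two. Its radial derivative integrates to zero along each ray. Since $V$ is continuous, every test function $\gamma$ satisfies
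$$T(\gamma\kappa_\delta)=-\int\langle V,\nabla(\gamma\kappa_\delta)\rangle\,dx\longrightarrow0 .$$
Thus $T(\gamma)=\lim_{\delta\to0}\int_{|x|<1}w\gamma(1-\kappa_\delta)\,dx$.

Taking $\gamma=1$ near the disc and using Fatou's lemma, we find that $w$ is integrable. Dominated convergence then shows that $T$ is the measure $\mu$ with density $w$ on the disc. Its mass is $\Phi(0)=1$, and it has the prescribed projections.

*Step 5: the optimal algorithm.* Put $p=\langle u,f\rangle$, $\ell=\langle a,u\rangle$ and $\ell'=\langle a,u^\perp\rangle$. For smooth $\gamma$, differentiate $E\gamma(p)$ in $\theta$, once directly and once through (5.1). Since $d\beta/d\theta=\ell'/(1-\ell^2)$,
$$E[\gamma'(p)\langle u^\perp,f\rangle]=\frac{3\ell'}{2(1-\ell^2)}E[\gamma'(p)(1-p^2)].$$
Together with (2.1), this proves (5.2).

Expanding (5.6) to fourth order gives
$$Ep=\ell,\qquad Ep^2=\frac{1+2\ell^2}3,\qquad E(1-p^2)^2=\frac4{81}(1-\ell^2)(11-6\ell^2).$$
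So $m_\mu=a$ and $S_c=(I-aa^T)/3$. It follows that
$$e^{avg}(\varphi^{as},N_u)^2=\frac{1-|a|^2}{3(1-\ell^2)}\|Su^\perp\|^2,\qquad r^{avg}(N_u)^2=\frac{3-3\ell^2-5\ell'^2}{9(1-\ell^2)}\|Su^\perp\|^2 .$$
As $\ell^2+\ell'^2=|a|^2$, this is (5.3). ∎

**Remark 5.1:** The example also changes the optimal information. For $S=S_c^{-1/2}$, the affine spline algorithm has error one for every $u$, while (5.3) is smallest exactly when $u\perp a$.

Now take $S=(I+\varepsilon aa^T)S_c^{-1/2}$ with $\varepsilon>0$. The eigenvector information of [11, Theorem 5.1] is $N_u$ with $u$ parallel to $a$. By continuity it is not optimal for small $\varepsilon$. Under the equivalent conditions of Theorem 4.2, by contrast, the eigenvector information is optimal for every cardinality, by (c) and the same theorem of [11].

**Remark 5.2:** We do not know whether cardinality one suffices in Theorem 4.2 when $3\le m<\infty$ and the support is bounded. Nor do we classify all planar examples.
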